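# The size of Branch and Bound trees for scenario filtering in portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario filtering model of Puerto, Ricca, Rodríguez-Madrena and Scozzari is a big-$M$ Mixed Integer Quadratic Program that selects a long-only portfolio while deleting $K$ of $T$ observations. We determine how far better branching and valid inequalities can reduce its Branch and Bound tree. We assume independent, identically distributed elliptical returns on a fixed number of assets, a nonsingular covariance matrix, and a target return below the largest mean.

For normal returns, with $K\to\infty$ and $K=o(T)$, the smallest tree using arbitrary convex disjunctions and arbitrary valid inequalities has $\binom TK^{3-2\sqrt2+o(1)}$ leaves with high probability. We also find the exact exponent when cuts and disjunctions avoid the deviation variables, when the objective is replaced by its perspective, and for all Weibull-type tails. With the original objective, the size is $2^{\Theta(K)}$ for power tails of index above two, and $2^{\Theta(T)}$ when $K$ is instead a fixed fraction of $T$. The lower bounds do not cover dominance rules, which discard feasible solutions without bounding them.

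## 1 Introduction and motivation

A few extreme observations can distort a Markowitz portfolio. Puerto et al. [13] let the optimization model choose $K$ of the $T$ observed scenarios to ignore. They formulate this as a convex Mixed Integer Quadratic Program (MIQP), choose tight big-$M$ constants, and derive valid inequalities from critical sets. Solution times nevertheless grow quickly with $K$. With $T=52$ and $K=5$, the mean gap on their largest dataset is 59% under a two-hour limit. It is natural to ask whether stronger inequalities or better branching can remove this growth.

Similar big-$M$ models are used for least trimmed squares regression [15]. Gómez and Neto [8] observe that their root relaxation is trivial and propose conic alternatives. Meng, Gómez and Mazumder [12] obtain polynomial trees for a penalized version in fixed dimension, using optimality constraints that remove feasible points. These results do not give the tree size of the model in [13], where the long-only constraint makes the big-$M$ constants finite and the relaxation can be informative.

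For linear integer programs, exponential lower bounds under variable branching go back to Jeroslow [10] and Chvátal [2], while some random programs have polynomial trees [5]. Lower bounds for general disjunctions are due to Dadush and Tiwari [3], Dey, Dubey and Molinaro [4], and Gläser and Pfetsch [7]. They concern polytopes with exponentially many constraints or instances from proof complexity. We know of no earlier lower bound on the tree size for scenario filtering.

In this paper we prove matching upper and lower bounds on random markets. Consider normal returns under the assumptions of Section 2, with $K\to\infty$ and $K=o(T)$. The smallest tree has $\binom TK^{\theta+o(1)}$ leaves, and $\theta$ behaves as follows.

- If cuts and disjunctions do not involve the deviation variables, $\theta$ is an explicit function of the market. This class includes the inequalities of [13]. For $n$ uncorrelated, identically distributed assets, $\theta=1-(2+o(1))n^{-1/4}$, which is close to complete enumeration.
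- If all valid inequalities and convex disjunctions are allowed, $\theta=3-2\sqrt2$ in every market, even with a single asset.
- If, in addition, the objective is replaced by its perspective [6, 9], then $\theta=0$. With two or more assets, the perspective alone leaves $\theta$ positive.

The lower bounds rest on the fact that a leaf contains the average of its feasible points. For two points, this is the midpoint argument of [4], related to the hiding sets of [11]. To obtain exact exponents we average over all the filterings in a leaf, and bound their number by entropy.

Section 2 gives the model and the definitions. Section 3 states and proves the results. Section 4 evaluates the exponents for normal returns, and Section 5 concludes.

## 2 The filtering model: Notation and definitions

Let $r_1,\dots,r_T\in\mathbb R^n$ be the observed returns, $\Delta$ the simplex of long-only portfolios, and $h=T-K$. The model has a portfolio $x$, filtering variables $z_t$, vectors $\tilde x_t\in\mathbb R^n$ that linearize $(1-z_t)x$, and deviation variables $d_t$. The filtered mean and the residuals are

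$$m=\frac1h\sum_t r_t\cdot\tilde x_t,\qquad \rho_t=r_t\cdot x-m .$$

Up to the factor $1/h$, the MIQP of [13] minimizes $f_0=\sum_t d_t^2$ subject to $z\in\{0,1\}^T$ and

$$d_t\ge\rho_t-z_tM_t^+,\qquad d_t\ge-\rho_t-z_tM_t^-,\qquad d_t\ge0, \tag{1}$$

$$x\in\Delta,\quad 0\le\tilde x_t\le x,\quad \sum_j\tilde x_{jt}=1-z_t,\quad \sum_tz_t=K,\quad m\ge\mu_0 . \tag{2}$$

As in [13], $M_t^\pm$ is the maximum of $\pm\rho_t$ over all $x\in\Delta$ and all filterings with $z_t=1$. The continuous relaxation allows $z\in[0,1]^T$.

For a $K$-set $S$, we write $(x,S)$ for the point that filters $S$ and has $d_t=(1-z_t)|\rho_t|$. The optimal value is $\mathrm{OPT}=hV_K$, where $V_K$ is the optimal filtered variance and $V_0$ is the Markowitz value.

We also consider the perspective objective $f_1=\sum_t d_t^2/(1-z_t)$, with $0/0=0$ and $d/0=\infty$ for $d>0$. It is convex and has the same integer optimum. The index $\chi\in\{0,1\}$ specifies the objective $f_\chi$.

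**Certificates.** A *certificate* of a bound $U$ is a family of convex sets in $(x,\tilde x,z,d)$-space that covers all mixed-integer feasible points, with $f_\chi\ge U$ on every set. It is *restricted* if each set is described by (1) together with convex constraints on $(x,\tilde x,z)$ alone. When this is not required, we call it *general*.

The leaves of a completed Branch and Bound tree form a certificate of OPT. This holds for arbitrary convex disjunctions, including branching on continuous variables, and for any number of globally or locally valid inequalities. A region discarded by probing or reduced-cost fixing counts as a leaf. The certificate is restricted if no cut or disjunction involves $d$.

For a tolerance $\eta\ge0$, let $N$ be the least number of sets in a certificate of

$$U=h\,[\,V_K-\eta(V_0-V_K)\,].$$

Thus $\eta=0$ asks for a proof of optimality, and $\eta>0$ measures the gap against the benefit of filtering.

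**The market.** We assume $r_t=\mu+Lv_t$, where $L$ is invertible. The $v_t$ are i.i.d. and spherically symmetric, with identity covariance and a positive density. Their law and the data $n,\mu,L,\mu_0$ are fixed, and $\max_j\mu_j>\mu_0$.

Put $\sigma(x)=|L^\top x|$, and let $x^*$ minimize $\sigma$ over $\{x\in\Delta:\mu\cdot x\ge\mu_0\}$. We scale the returns so that $\sigma(x^*)=1$.

With $G(s)=\Pr(|v_t|>s)$, we consider two types of tails.

- **(W)** For some $p>0$ and every $s>0$, $\log G(s\tau)/\log G(\tau)\to s^p$ as $\tau\to\infty$. Normal returns have $p=2$, and symmetric hyperbolic returns have $p=1$.
- **(P)** $G(s)\sim Cs^{-\nu}$ for some $\nu>2$, as for Student returns.

We write w.h.p. for "with probability tending to one".

## 3 The size of Branch and Bound trees

We begin with a deterministic example in which nothing improves on enumeration.

**Proposition 1.** *Let $n=1$ and $\mu_0=-1$, and let $T\ge2K^2+4K$ be even. Let half of the returns be $1$ and half be $-1$. With objective $f_0$, every general certificate of* OPT *has at least $\binom TK$ sets.*

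*Proof.* A filtering has mean $|m|\le K/h$ and value $h(1-m^2)\le h$, so $\mathrm{OPT}=h-K^2/h$. Each kept scenario has $d_t\ge1-K/h$. The deviation vectors of two different filterings therefore satisfy

$$\Big|\frac{d+d'}2\Big|^2=\frac{|d|^2+|d'|^2}2-\frac{|d-d'|^2}4\le h-\frac12\Big(1-\frac Kh\Big)^2<\mathrm{OPT}.$$

The last step uses $(T-2K)^2>T(T-4K)\ge2K^2h$. Hence no set of the certificate contains both points. ∎

For random markets, let $D=\Delta$ in the restricted case and $D=\{x^*\}$ in the general case. For $w\in\mathbb R^n$ define

$$a(w)=(x^*\cdot Lw)^2,\qquad b(w)=2\max_{x\in D}\,(x^*\cdot Lw)(x\cdot Lw)-\chi\,a(w).$$

Then $a(w)\le|w|^2$ and $a(w)\le b(w)$. In suitable units, $a(w)$ is the gain from deleting a scenario of type $w$, and $b(w)$ is the gain per unit from deleting a small fraction of it. Under (W), the abundance of such scenarios is measured by $I(w)=(1-|w|^p)_+$.

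**Theorem 2.** *Assume* (W), *and let $K\to\infty$ with $K/T\to0$. Fix $\eta\ge0$ and put $c=1+\eta$. For either objective, and for both restricted and general certificates,*

$$\frac{\log N}{\log\binom TK}\ \longrightarrow\ \theta=\sup\Big\{I(w)\,\frac{b(w)-c}{b(w)-a(w)}\ :\ |w|<1,\ b(w)>c\Big\}$$

*in probability, where $\sup\emptyset=0$. Algorithm 1 below attains this exponent.*

**Theorem 3.** *Assume* (P), *and let $K\to\infty$ with $K/T\to0$. Take the objective $f_0$ and $\eta=0$. There are constants $c_1,c_2>0$ such that $2^{c_1K}\le N\le2^{c_2K}$ w.h.p., for both restricted and general certificates.*

**Theorem 4.** *Let $K/T\to\alpha\in(0,1)$, with neither* (W) *nor* (P) *required. Take the objective $f_0$. There is a constant $c_3>0$ such that, w.h.p., every general certificate of $(1-c_3)\mathrm{OPT}$ has at least $2^{c_3T}$ sets.*

### 3.1 The gain of a relaxed solution

In this subsection we assume (W) or (P), $K\to\infty$ and $\Lambda=T/K\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability, uniformly over scenarios, filterings and relaxed points.

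Define $\tau$ by $G(\tau)=1/\Lambda$, and put $w_t=v_t/\tau$. Then $\tau\to\infty$. We have $\tau^2=\Lambda^{o(1)}$ under (W) and $\tau^2=\Theta(\Lambda^{2/\nu})$ under (P). In both cases

$$\delta_T:=(\tau^2/\Lambda)^{1/4}\to0 .$$

Note also that $\log\binom TK=(1+o(1))K\log\Lambda$.

**Lemma 5.** *For $z\in[0,1]^T$ with $\sum_tz_t\le K$, we have $\sum_tz_t|w_t|^2=O(K)$. Under* (W), *moreover:*

(a) *$\sum_tz_t(|w_t|^2-1)_+=o(K)$;*

(b) *if $0<|w|<1$, each fixed neighbourhood of $w$ contains at least $K\Lambda^{I(w)}$ of the points $w_t$, w.h.p.;*

(c) *$\sum_t\Lambda^{-I(w_t)}\le K\Lambda^{o(1)}$.*

*Proof.* For fixed $s_0>1$,

$$\mathbb E\sum_t(|w_t|^2-s_0^2)_+=\int_{s_0}^\infty2s\,T\,G(s\tau)\,ds .$$

Under (P) this is $O(K)$. Under (W), Potter's bound [1, Theorem 1.5.6] gives $\log G(s\tau)/\log G(\tau)\ge(1-\varepsilon)s^{p/2}$ for any fixed $\varepsilon>0$, all $s\ge1$ and all large $\tau$. Hence eventually $TG(s\tau)\le K\Lambda^{1-s^{p/4}}$ for all $s\ge s_0$, and the integral is $o(K)$. Markov's inequality proves the first claim, and letting $s_0\downarrow1$ proves (a).

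For (b) and (c) we use $G(s\tau)=\Lambda^{-s^p+o(1)}$. A neighbourhood of $w$ contains a sector with radii in $(s_1,s_2)$, where $s_1<s_2<|w|$. The number of points in this sector is binomial with mean $K\Lambda^{1-s_1^p+o(1)}$. Chebyshev's inequality gives (b).

For (c), cut the unit ball into shells $i\varepsilon\le|w|^p<(i+1)\varepsilon$. Each shell contributes at most $K\Lambda^{\varepsilon+o(1)}$ in expectation, and the exterior contributes $K$. Apply Markov's inequality and let $\varepsilon\downarrow0$. ∎

Let $\bar r$ be the sample mean, $u_t=r_t-\bar r$, and $Q(x)=\sum_t(x\cdot u_t)^2$. Let $\hat x$ be the sample Markowitz portfolio, and put $\hat Q=Q(\hat x)=TV_0$. The law of large numbers, strict convexity and $\max_j\mu_j>\mu_0$ imply $\hat x\to x^*$. The *gain* of a point is

$$g=(\hat Q-f_\chi)/\tau^2 .$$

Define $a_t$ and $b_t$ like $a(w_t)$ and $b(w_t)$, but with $\hat x$ in place of $x^*$ (also in $D$) and $u_t/\tau$ in place of $Lw_t$. Then $0\le a_t\le b_t$ and

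$$|a_t-a(w_t)|+|b_t-b(w_t)|=o(1)\,(1+|w_t|^2). \tag{3}$$

In the restricted case, the *working relaxation* is the continuous relaxation. In the general case, we also confine $x$ to the box $\|x-\hat x\|_\infty\le\delta_T$ and recompute $M_t^\pm$ over the portfolios in that box. The new rows (1) are valid for all mixed-integer feasible points in the box.

**Proposition 6.** *There is a nonnegative $\varepsilon_T=O(\delta_T+1/\tau)$ such that the following hold w.h.p.*

(i) *Every point of the continuous relaxation with $\|x-\hat x\|_\infty\ge\delta_T$ has negative gain.*

(ii) *If a point of the working relaxation has $z_t=1$ on a set $S$, then*

$$g\le\sum_{t\in S}a_t+\sum_{t\notin S}z_tb_t+\varepsilon_TK .$$

(iii) *There is a portfolio $x^\dagger=\hat x+O(\tau/\Lambda)$ such that $(x^\dagger,S)$ is feasible for every $K$-set $S$. At each such point,*

$$\sum_t\rho_t^2\le\hat Q+\varepsilon_TK\tau^2,\qquad g\ge\sum_{t\in S}a_t-\varepsilon_TK .$$

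*Proof.* Write $\rho_t=x\cdot u_t+\beta$, where $\beta=\bar r\cdot x-m$. We have

$$h\beta=-K\,\bar r\cdot x+\sum_tr_t\cdot(x-\tilde x_t).$$

The vector $x-\tilde x_t$ is nonnegative and its entries sum to $z_t$. Lemma 5 therefore gives $\beta=O(\tau/\Lambda)$, without using the return constraint. It follows that

$$\sum_t\rho_t^2=Q(x)+T\beta^2,\qquad M_t^\pm=\max_{x'}(\pm x'\cdot u_t)+O(\tau/\Lambda), \tag{4}$$

where $x'$ ranges over the portfolios used to compute $M_t^\pm$.

A relaxed point satisfies $\bar r\cdot x\ge\mu_0-O(\tau/\Lambda)$. Moving a fraction $O(\tau/\Lambda)$ of the capital to the asset with the largest mean makes $x$ feasible for the sample Markowitz problem. This changes $Q$ by $O(T\tau/\Lambda)=O(K\tau)$. Strong convexity of $Q/T$ and optimality of $\hat x$ then give a constant $\kappa>0$ with

$$Q(x)\ge\hat Q+\kappa T|x-\hat x|^2-O(K\tau). \tag{5}$$

Let $M_t$ be $M_t^+$ or $M_t^-$ according to the sign of $\rho_t$. By (1),

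$$\frac{d_t^2}{(1-z_t)^\chi}\ge2|\rho_t|d_t-(1-\chi z_t)\rho_t^2\ge\rho_t^2-z_t\big(2|\rho_t|M_t-\chi\rho_t^2\big).$$

Using this outside $S$, and nonnegativity on $S$, we get

$$f_\chi\ge Q(x)-\sum_{t\in S}\rho_t^2-\sum_{t\notin S}z_t\big(2|\rho_t|M_t-\chi\rho_t^2\big). \tag{6}$$

Both sums are $O(K\tau^2)$ by Lemma 5. Since $T\delta_T^2/(K\tau^2)\to\infty$, (5) proves (i).

By (i), it suffices to prove (ii) inside the box. There, (4) shows that $\rho_t^2/\tau^2$ and $(2|\rho_t|M_t-\chi\rho_t^2)/\tau^2$ differ from $a_t$ and $b_t$, respectively, by $O(\delta_T)(1+|w_t|^2)$. Now (5), (6) and Lemma 5 give (ii).

For (iii), move a fraction $O(\tau/\Lambda)$ of $\hat x$ to the asset with the largest mean, so that $\bar r\cdot x^\dagger\ge\mu_0+\max|\beta|$. Every filtering is then feasible, and $Q(x^\dagger)+T\beta^2=\hat Q+O(K\tau)$. The value of $(x^\dagger,S)$ is $\sum_t\rho_t^2-\sum_{t\in S}\rho_t^2$, so the same estimates complete the proof. ∎

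Let $g^*$ be the gain of an optimal solution. Parts (ii) and (iii) give

$$\Big|\,g^*-\max_{|S|=K}\sum_{t\in S}a_t\,\Big|\le\varepsilon_TK . \tag{7}$$

Under (W), this implies $g^*=(1+o(1))K$. The upper bound follows from (3) and Lemma 5(a). The lower bound follows from Lemma 5(b) at $w=(1-\varepsilon)L^\top x^*$.

Since $h(V_0-V_K)=\tau^2g^*-KV_0$, under (W) we have $U\le\mathrm{OPT}$ w.h.p., and

$$(\hat Q-U)/\tau^2=(c+o(1))K . \tag{8}$$

### 3.2 The lower bound

*Proof of the lower bound in Theorem 2.* Fix $w$ with $|w|<1$ and $b(w)>c$, and abbreviate $a=a(w)$ and $b=b(w)$. Then $0<a<1$. By symmetry we may assume $x^*\cdot Lw=\sqrt a$.

Apply Lemma 5(b) to slowly shrinking neighbourhoods of $w$. It gives w.h.p. a set $A$ of $R=\lceil K\Lambda^{I(w)}\rceil$ scenarios with $w_t=w+o(1)$. For every $K$-set $S\subseteq A$, the point $(x^\dagger,S)$ is feasible, and its residuals on $A$ are $\rho_t(S)=\tau(\sqrt a+o(1))$.

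Some set $\mathcal C$ of a smallest certificate contains these points for a family $\mathcal F$ of at least $\binom RK/N$ filterings. It also contains their average. We denote averages over $\mathcal F$ by a bar and put $q_t=\bar z_t$.

Fix a small $\delta>0$. Call $t\in A$ *heavy* if $q_t>\delta$ and *light* otherwise, and let $k=\sum_{t\text{ heavy}}q_t$. We first show that $k$ is large, and then that this forces $\mathcal F$ to be small.

If $t$ is heavy or lies outside $A$, convexity bounds the $t$-th term of the objective at the average point by

$$\overline{(1-z_t)\rho_t^2}=\overline{\rho_t^2}-\tau^2q_t(a+o(1)).$$

If $t$ is light, then $\bar d_t=\bar\rho_t-q_tM$ with $M=\tau(\sqrt a+o(1))$. In the restricted case we replace this $M$ by

$$M_t^+=\tau\big(\max_j(Lw)_j+o(1)\big).$$

For small $\delta$, the resulting value of $d_t$ satisfies all three rows of (1), so the modified point remains in $\mathcal C$. In both cases the $t$-th term equals

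$$\bar\rho_t^{\,2}-q_t\,\frac{2\bar\rho_tM-\chi\bar\rho_t^{\,2}-q_tM^2}{(1-q_t)^\chi}\ \le\ \overline{\rho_t^2}-\tau^2q_t(b-C\delta),$$

where $C$ depends only on $w$ and the market.

Sum over $t$ and use Proposition 6(iii). We obtain a point of $\mathcal C$ with gain at least $ka+(K-k)b-C\delta K-o(K)$. By (8), this gain is at most $(c+o(1))K$. Hence

$$k\ge K\,\frac{b-c-C\delta-o(1)}{b-a}. \tag{9}$$

Let $H$ be the binary entropy function in nats. Subadditivity of entropy gives

$$\log|\mathcal F|\le\sum_{t\in A}H(q_t)\le K+\sum_{t\in A}q_t\log(1/q_t).$$

The heavy terms of the last sum total at most $K\log(1/\delta)$. For the light terms we use $q\log(1/q)\le q\log(R/K)+K/R$. Thus

$$\log|\mathcal F|\le(K-k)\log(R/K)+K\big(2+\log(1/\delta)\big).$$

Since $\binom RK\ge(R/K)^K$, we conclude that

$$\log N\ge k\,I(w)\log\Lambda-K\big(2+\log(1/\delta)\big).$$

Insert (9) and divide by $K\log\Lambda$. Let $T\to\infty$, then $\delta\downarrow0$, and take the supremum over $w$. ∎

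### 3.3 The branching algorithm

The matching upper bound uses a fixed branching order.

**Algorithm 1**

1. In the general case, create the $2n$ leaves $\pm(x_j-\hat x_j)\ge\delta_T$.
2. Sort the scenarios so that $b_1\ge\dots\ge b_T$.
3. Take the working relaxation as the root, at depth $0$.
4. Close a node if it is infeasible or its bound is at least $U$. Otherwise, if its depth is $i$, branch on $z_{i+1}$.

The leaves of step 1 have bound at least $U$ by Proposition 6(i). A node in which $z$ is completely determined has bound at least OPT and is closed. Hence the leaves form a certificate w.h.p.

A branched node is specified by its depth $i<T$ and the set $S$ of variables fixed to one. Put $E=b_{i+1}$. Then $|S|<K$, and $b_t\ge E$ for $t\in S$. Proposition 6(ii) gives

$$\sum_{t\in S}a_t+(K-|S|)E+\varepsilon_TK>(\hat Q-U)/\tau^2 . \tag{10}$$

*Proof of the upper bound in Theorem 2.* Put $a'_t=\min(a(w_t),1)$. By (3), (8) and Lemma 5(a), inequality (10) implies

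$$\sum_{t\in S}a'_t+(K-|S|)E\ge(c-o(1))K . \tag{11}$$

We claim that every branched node satisfies

$$\sum_{t\in S}I(w_t)\le(\theta+o(1))K . \tag{12}$$

Fix $\varepsilon>0$, and suppose first that $E\ge c+\varepsilon$. If $t\in S$ and $|w_t|<1$, then $b(w_t)\ge E-o(1)>c$. The ratio $(y-a'_t)/(y-c)$ is nonincreasing for $y>c$, so the definition of $\theta$ gives

$$I(w_t)\le\theta\,\frac{b(w_t)-a'_t}{b(w_t)-c}\le\theta\,\frac{E-a'_t}{E-c-o(1)}.$$

The final bound also holds when $|w_t|\ge1$, because then $I(w_t)=0$. By (11), $\sum_{t\in S}(E-a'_t)\le(E-c+o(1))K$. This proves (12) in the first case.

Suppose now that $E<c+\varepsilon$. Then (11) gives $\sum_{t\in S}(c-a'_t)\le(\varepsilon+o(1))K$. Moreover,

$$I(w_t)\le(1+p)(1-|w_t|^2)_+\le(1+p)(c-a'_t).$$

As $\varepsilon$ is arbitrary, (12) follows.

Let $Z=\sum_t\Lambda^{-I(w_t)}$. The number of sets of size at most $K$ that satisfy (12) is at most

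$$\Lambda^{(\theta+o(1))K}\sum_{|S|\le K}\ \prod_{t\in S}\Lambda^{-I(w_t)}\le\Lambda^{(\theta+o(1))K}\sum_{k\le K}\frac{Z^k}{k!}.$$

The last sum is at most $e^K\max(1,Z/K)^K=\Lambda^{o(K)}$ by Lemma 5(c). There are $T$ possible depths, and $T=K\Lambda=\Lambda^{o(K)}$. The tree therefore has at most $\Lambda^{(\theta+o(1))K}$ leaves. ∎

### 3.4 Power tails and proportional filtering

The remaining lower bounds exchange scenarios close to the filtering threshold. The next proposition holds for every dataset.

**Proposition 7.** *Let $x\in\Delta$ and $y>0$. Let $A$ and $B$ be disjoint sets of scenarios with $|A|=2\ell$ and $|B|=K-\ell$. Suppose that, for every $\ell$-set $S\subseteq A$, the point $(x,B\cup S)$ is feasible, has $f_0\le U+\ell y^2/8$, and has $d_t\ge y$ on $A\setminus S$. Then, for the objective $f_0$, every general certificate of $U$ has at least $2^\ell/(2\ell+1)$ sets.*

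*Proof.* Suppose that one set contains a family $\mathcal F$ of these points. Choose a member uniformly at random and put $q_t=\Pr(z_t=1)$. Conditioning on $z_t$ shows that $\operatorname{Var}(d_t)\ge q_t(1-q_t)y^2$ for $t\in A$. Therefore

$$U\le|\mathbb Ed|^2=\mathbb E|d|^2-\sum_t\operatorname{Var}(d_t)\le U+\frac{\ell y^2}8-y^2\sum_{t\in A}q_t(1-q_t).$$

So $\sum_{t\in A}q_t(1-q_t)\le\ell/8$. We use the standard bound $2\sqrt{q(1-q)}$ on the binary entropy in bits. With subadditivity and the Cauchy–Schwarz inequality, it gives

$$\log_2|\mathcal F|\le2\sqrt{2\ell\cdot\ell/8}=\ell .$$

There are $\binom{2\ell}\ell\ge4^\ell/(2\ell+1)$ points to cover. ∎

*Proof of Theorem 3.* Let $\lambda$ be the spherically symmetric measure with $\lambda(|w|>s)=s^{-\nu}$. By (P) and Chebyshev's inequality, a fixed set $W$ that is bounded away from $0$ and has $\lambda$-null boundary contains $(\lambda(W)+o(1))K$ of the points $w_t$.

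Define $y_0>0$ by $\lambda(a>y_0)=1$, and let $Y$ be the $K$-th largest $a_t$. Then $Y\to y_0$. Indeed, (3) gives $a_t=a(w_t)+o(1)$ on $|w_t|\le s$, and only $(s^{-\nu}+o(1))K$ points lie outside this ball, with $s$ arbitrarily large.

For the lower bound, let $\ell=\lfloor c'K\rfloor$ with $c'>0$ small. W.h.p. we can choose $\ell$ scenarios with $a(w_t)/y_0\in(1.01,1.04)$ and $\ell$ with $a(w_t)/y_0\in(0.96,0.99)$, all with $|w_t|^2<2y_0$. Let $A$ be their union. The first group is among the $K$ scenarios with largest $a_t$, and the second is not. Let $B$ consist of the other $K-\ell$ of those $K$ scenarios.

By (7) and Proposition 6(iii), every point $(x^\dagger,B\cup S)$ has

$$f_0\le\mathrm{OPT}+(0.08+o(1))\,\ell y_0\tau^2 .$$

It also has $d_t^2\ge0.95\,y_0\tau^2$ on $A\setminus S$. Since $0.08<0.95/8$, Proposition 7 applies.

For the upper bound, run Algorithm 1 in the restricted case. The set $J=\{t:b_t>Y/2\}$ is an initial segment of the order, and $|J|\le c''K$ w.h.p. for a constant $c''$. There are at most $2^{|J|}$ nodes of depth below $|J|$.

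At any other branched node, $E\le Y/2$, and $a_t\le Y/2$ outside $J$. Put $k=|S\cap J|$. By (7) and (10),

$$kY+\sum_t(a_t-Y)_++(K-k)\frac Y2+2\varepsilon_TK\ge KY+\sum_t(a_t-Y)_+ .$$

Thus $K-k\le4\varepsilon_TK/Y$. Under (P), $\varepsilon_T$ is bounded by a negative power of $\Lambda$. Hence w.h.p. $K-k\le k_0:=K\Lambda^{-\gamma}$ for some constant $\gamma>0$.

If $k_0<1$, then $k=K$ and the node is not branched. Otherwise $\Lambda\le K^{1/\gamma}$, so $T=2^{o(K)}$. There are then at most

$$T\,2^{|J|}\,(eT/k_0)^{k_0}=2^{|J|+o(K)}$$

such nodes. ∎

*Proof of Theorem 4.* Let $\Phi$ be the law of one coordinate of $v_t$. For each $x\in\Delta$, the standardized return $(r_t-\mu)\cdot x/\sigma(x)$ has law $\Phi$. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance [14, Theorem 6.9]. Apply this to the empirical law of the $v_t$ and project. The empirical standardized returns then converge to $\Phi$ in that distance, uniformly in $x$.

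For $u\in[0,\alpha]$, consider the window of $\Phi$ between its quantiles $u$ and $u+1-\alpha$. Let $\psi(u)$ and $\varphi(u)$ be its conditional mean and variance.

Among submeasures of $\Phi$ with mass $1-\alpha$ and a given mean, a window has the least variance. Indeed, the two extreme means are attained only by the extreme windows. Any other mean is attained by a window $[s_1,s_2]$, and $(s-s_1)(s-s_2)$ is nonpositive exactly on that window. By compactness, $V_K\ge V-o(1)$, where

$$V=\min\{\sigma(x)^2\varphi(u):\ x\in\Delta,\ u\in[0,\alpha],\ \mu\cdot x+\sigma(x)\psi(u)\ge\mu_0\}.$$

Fix a minimizer $(x,u)$. By symmetry we may take $u\ge\alpha/2$, so that $\psi(u)\ge0$.

For each small $\varepsilon>0$ there is $x_\varepsilon\in\Delta$ with

$$\mu\cdot x_\varepsilon+\sigma(x_\varepsilon)\psi(u)\ge\mu_0+\varepsilon,\qquad \sigma(x_\varepsilon)\le\sigma(x)+C\varepsilon .$$

If $\mu\cdot x\ge\mu_0+\varepsilon$, take $x$ itself. Otherwise move towards the asset with the largest mean until $\mu\cdot x$ has risen by $\varepsilon$. If $\sigma$ has fallen, continue until it returns to $\sigma(x)$ or that asset is reached.

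For a small $\gamma>0$, put

$$\ell=\lfloor\gamma T\rfloor,\qquad \omega=2\big(\max_\Delta\sigma\big)\big[\Phi^{-1}(u+\gamma)-\Phi^{-1}(u-\gamma)\big],\qquad \varepsilon=\frac{2\gamma\omega}{1-\alpha}.$$

Note that $\omega\to0$ as $\gamma\to0$. Sort the scenarios by the return of $x_\varepsilon$, skip the lowest $\lfloor uK/\alpha\rfloor$, and keep the next $h$. Let $A$ consist of the $\ell$ lowest kept scenarios and the $\ell$ scenarios just below them. Let $B$ consist of the other filtered scenarios.

W.h.p. the returns in $A$ lie in an interval of length $\omega$. Any exchange within $A$ moves the filtered mean by at most $\ell\omega/h\le\varepsilon/2+o(1)$, so it preserves feasibility. It raises the sum of squares about the old mean by at most a constant times $\omega\ell$, and recentring can only lower that sum.

All the resulting points therefore have $f_0\le\mathrm{OPT}+C'\omega\ell$. Since $\psi(u)>\Phi^{-1}(u)$, their kept scenarios in $A$ have $d_t\ge y>0$. The constants $C'$ and $y$ do not depend on $\gamma$ when $\gamma$ is small.

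Choose $\gamma$ so that $C'\omega\le y^2/16$. Then choose $c_3<\gamma$ so that $c_3\mathrm{OPT}\le\ell y^2/16$ w.h.p. Proposition 7 completes the proof. ∎

## 4 The exponents for normal returns

Let $\Sigma=LL^\top$, and recall that $\sigma(x^*)=1$. Define

$$\Gamma=\max_j\Big[(\Sigma x^*)_j+\sqrt{\Sigma_{jj}}\Big].$$

The bracket is the beta of asset $j$ against the Markowitz portfolio, plus the ratio of their volatilities.

**Corollary 8.** *For normal returns and $\eta=0$, the exponent in Theorem 2 satisfies the following table. Moreover, $\Gamma=2$ if $n=1$, and $\Gamma>2$ if $n\ge2$.*

| Objective | Restricted certificates | General certificates |
|---|---|---|
| Original, $f_0$ | $\dfrac{(\sqrt\Gamma-1)^2}{\Gamma}\le\theta\le\dfrac{(\sqrt\Gamma-1)^2}{\Gamma-1}$ | $\theta=3-2\sqrt2$ |
| Perspective, $f_1$ | $\theta\ge\big(1-(\Gamma-1)^{-1/2}\big)^2$ | $\theta=0$ |

*For general certificates, objective $f_0$ and $0\le\eta\le1$, the exponent is $(\sqrt2-\sqrt{1+\eta})^2$.*

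*Proof.* In the general case $b=(2-\chi)a$. For $\chi=1$ the supremum is over the empty set. For $\chi=0$ it is best to take $w$ parallel to $L^\top x^*$. With $s=|w|^2$ we obtain

$$\theta=\max_{c/2\le s\le1}(1-s)(2-c/s)=(\sqrt2-\sqrt c)^2 .$$

In the restricted case, we use that the maximum of $2(v\cdot w)(v'\cdot w)$ over unit vectors $w$ is $v\cdot v'+|v||v'|$. Hence the maximum of $b+\chi a$ on $|w|^2=s$ is $\Gamma s$. At a maximizer, $b\ge(\Gamma-\chi)s$. Since $(b-1)/(b-a)\ge1-1/b$ for $b>1$, the choice $s=(\Gamma-\chi)^{-1/2}$ gives both lower bounds.

For the upper bound, $b\le\Gamma s$ and $a\le s$ give

$$\theta\le\max_{s>0}\frac{(1-s)(\Gamma s-1)}{(\Gamma-1)s}=\frac{(\sqrt\Gamma-1)^2}{\Gamma-1}.$$

Clearly $\Gamma=2$ when $n=1$. Let $n\ge2$. There is a vertex $j$ of $\Delta$, different from $x^*$, towards which $x^*$ can move feasibly. We take an asset with the largest mean, unless that vertex is $x^*$ itself. In that case the return constraint is slack and any other asset will do. Optimality of $x^*$ gives $(\Sigma x^*)_j\ge1$, and the strict Cauchy–Schwarz inequality gives $\Sigma_{jj}>1$. ∎

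For $n$ uncorrelated assets with equal means and variances, $\Gamma=1+\sqrt n$. Since $f_1\ge f_0$, the upper bound in the table applies to both objectives. Both restricted exponents are therefore $1-(2+o(1))n^{-1/4}$, where the limit in $n$ is taken after the limit in $T$.

## 5 Conclusions

For normal markets with a fixed number of assets, $K\to\infty$ and $K=o(T)$, we have determined how far cuts and branching can improve the MIQP of [13]. Inequalities and disjunctions in the portfolio and filtering variables do not lower the exponent attained by a fixed branching order. Confining the portfolio to a small box and recomputing the big-$M$ constants lowers it to $3-2\sqrt2$, and no further valid inequality or disjunction improves on this. Combining that step with the perspective objective gives exponent zero.

Theorems 2–4 are asymptotic and do not predict node counts at $T=52$. The lower bounds concern this formulation and do not exclude faster methods based on dominance, such as the approach of [12]. The exact constants in Theorems 3 and 4 remain open.

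## References

1. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
2. V. Chvátal. Hard knapsack problems. *Operations Research* 28, 1980.
3. D. Dadush, S. Tiwari. On the complexity of branching proofs. *Computational Complexity Conference*, 2020.
4. S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.
5. S. S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021.
6. A. Frangioni, C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming* 106, 2006.
7. M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *SODA*, 2024.
8. A. Gómez, J. Neto. Outlier detection in regression: conic quadratic formulations. arXiv:2307.05975.
9. O. Günlük, J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming* 124, 2010.
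10. R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming* 6, 1974.
11. V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154, 2015.
12. X. Meng, A. Gómez, R. Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.
13. J. Puerto, F. Ricca, M. Rodríguez-Madrena, A. Scozzari. A combinatorial optimization approach to scenario filtering in portfolio selection. arXiv:2103.01123.
14. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
15. G. Zioutas, A. Avramidis. Deleting outliers in robust regression with mixed integer programming. *Acta Mathematicae Applicatae Sinica* 21, 2005.
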